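# Every NP Problem Is Equivalent to a CSP over an Expansion of Skolem Arithmetic with Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classification programme of Glaßer, Jonsson and Martin for constraint satisfaction problems (CSPs) definable in Skolem Arithmetic. We prove that every problem in NP is polynomial-time Turing equivalent to CSP$(\mathbb N;\times,R)$ for a single 4-ary relation $R$ that is first-order definable from multiplication and the constants 2 and 3. Unless P = NP, the known dichotomies for expansions of addition therefore have no multiplicative counterpart, and there is no dichotomy for reducts of $(\mathbb N;\times)$ even without constants. In contrast, for unary $U$ definable without constants, we prove that CSP$(\mathbb N;\times,U)$ is in P or NP-complete, by a decidable criterion. The boundary conjectured for this case is incorrect unless P = NP.

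## 1 Introduction

For a relational structure $\Gamma$, the *constraint satisfaction problem* CSP$(\Gamma)$ asks whether a given finite set of atomic formulas has a common solution in $\Gamma$. When $\Gamma$ is finite the problem is in P or NP-complete, as conjectured by Feder and Vardi [7] and proved by Bulatov [6] and Zhuk [17]. Infinite structures admit no such theorem in general [4], so research has concentrated on languages that are first-order (fo) definable in a familiar structure.

Among algebraic languages, the presence of the underlying operation has been a dependable source of dichotomies. There is one for expansions of $(\mathbb Q;+)$ by semilinear relations [10], and one for expansions of $(\mathbb Z;+)$ by relations definable in $(\mathbb Z;+,1)$ [5]. In both, constants may be used to define the relations but need not belong to the language.

Glaßer, Jonsson and Martin [9] began the corresponding study of Skolem Arithmetic $(\mathbb N;\times)$. They showed that all finite languages definable in it with constants have their CSP in NP. For languages without constants they proposed a classification in three stages: expansions by one unary relation, all fo-expansions, and all reducts. They also conjectured the outcome of the first stage.

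Our main result is that expansions of multiplication behave quite differently from expansions of addition. **Every problem in NP is polynomial-time Turing equivalent to CSP$(\mathbb N;\times,R)$ for some 4-ary $R$ definable in $(\mathbb N;\times,2,3)$** (Theorem 1). If P ≠ NP, this class contains NP-intermediate problems and tractability within it is undecidable. Under the same assumption, the third stage of the programme cannot yield a dichotomy, even without constants.

The obstacle to such a result is that an instance may contain arbitrary multiplicative equations. Normally these can wire together any nondeterministic choices that $R$ offers, which gives NP-hardness. We store a choice in the *existence* of a prime at which the exponents have prescribed differences. As there are infinitely many primes, such choices turn out to be independent unless the equations force them to coincide. The primes 2 and 3 ensure that the forced coincidences have the geometry of a square grid.

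In the second part of the paper we complete the first stage of the programme. For unary $U$ definable without constants, CSP$(\mathbb N;\times,U)$ is in P or NP-complete (Theorem 2). Conjecture 1 of [9] fails unless P = NP. We do not settle the second stage in its constant-free form.

**Related work.** Non-dichotomy is known for specially constructed templates [4], recently including stable $\omega$-categorical ones [3]. The simulation of oblivious machines on grids in Section 3.2 adapts an idea that Feder and Vardi [7] used for fragments of SNP. Dichotomies for promise equations over monoids with a finite target are due to Larrauri and Živný [13] and, with additional relations, to Larrauri, Mottet and Živný [12]. Lemma 5 follows their method of selecting coordinates of a monoid homomorphism, which builds on [2].

## 2 Preliminaries

We write $\mathbb N^+=\mathbb N\setminus\{0\}$ and $[n]=\{1,\dots,n\}$, and treat $\times$ as a ternary relation. For $x\in\mathbb N^+$, let $v_p(x)$ be the exponent of the prime $p$ in $x$, and let $\Omega(x)=\sum_p v_p(x)$. Reductions are polynomial-time many-one unless stated otherwise. Linear programming and integer linear algebra are in polynomial time [16].

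Primality and the relation $y=p^{v_p(x)}$ are definable in $(\mathbb N;\times)$. Hence so are $v_p(x)>v_p(y)$ and, for each fixed $k$, $v_p(x)-v_p(y)=k$.

The following lemma is proved in [9] for unary relations, by the same argument.

**Lemma 1.** *If $R\subseteq(\mathbb N^+)^k$, then CSP$(\mathbb N;\times,R)$ reduces to CSP$(\mathbb N^+;\times,R)$.*

*Proof.* Take the least set of variables that contains those of the $R$-constraints and, for every constraint $u\times v=w$, contains $w$ iff it contains both $u$ and $v$. Its members are non-zero in every solution. Setting the other variables to 0 satisfies every constraint that mentions one of them, so those constraints can be deleted. ∎

For an instance with variables $V$, let
$$M=\{y\in\mathbb N^V: y_u+y_v=y_w\text{ for every constraint }u\times v=w\}.$$
The *column* of an assignment $s:V\to\mathbb N^+$ at $p$ is $(v_p(s(v)))_{v\in V}$. The assignment satisfies the $\times$-constraints iff all its columns lie in $M$. We build assignments by placing finitely many elements of $M$ at distinct primes.

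Let $V_+$ be the set of coordinates that are non-zero somewhere on $M$. It can be computed by linear programming. Call $y\in M$ *full* if it is positive on $V_+$; such elements exist. Let $\overline M$ be the lattice of integer solutions of the same equations that vanish outside $V_+$. Then
$$z\in\overline M\text{ and }y\text{ full}\quad\Longrightarrow\quad z+ny\in M\text{ for all sufficiently large }n.\tag{1}$$

Section 4 uses two further known results. For $m\ge2$, call an integer *large* if it is at least $m$. Write $a\sim b$ if $a=b$, or if both are large and congruent modulo $m$. Then $S=\mathbb N/{\sim}$ is an additive monoid with $2m$ elements. The *profile* of $x\in\mathbb N^+$ records, for each non-zero class in $S$, the number of primes $p$ with $v_p(x)$ in that class, truncated at $m$.

**Fact 1** (Mostowski [14], Feferman–Vaught [8]). *From a definition of $U\subseteq\mathbb N$ in $(\mathbb N;\times)$ one can compute $m$ and a set of profiles such that $x\ge1$ is in $U$ iff its profile is in that set.*

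A *Label Cover* instance is a bipartite graph with a map $\pi_{uv}:[d]\to[d]$ on each edge. A labelling $\alpha$ satisfies the edge if $\pi_{uv}(\alpha(u))=\alpha(v)$.

**Fact 2** ([1, 15]). *For every $\varepsilon>0$ there are $d$ and a reduction from 3SAT to Label Cover with the following property. Satisfiable formulas give satisfiable instances, and unsatisfiable formulas give instances in which every labelling satisfies less than an $\varepsilon$ fraction of the edges.*

## 3 Grid problems and fo-expansions with constants

For a language $L$, let $L^\wedge$ be the set of finite lists all of whose members are in $L$. It is polynomial-time Turing equivalent to $L$.

**Theorem 1.** *For every $L\subsetneq\{0,1\}^*$ in NP there is a 4-ary relation $R$, fo-definable in $(\mathbb N;\times,2,3)$, such that CSP$(\mathbb N;\times,R)$, CSP$(\mathbb N^+;\times,R)$ and $L^\wedge$ are polynomial-time many-one equivalent.*

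Every CSP is equivalent to its own list version, by disjoint union of instances. So the theorem realises every non-trivial many-one degree in NP that contains any CSP at all.

The proof passes through an intermediate problem. Fix a finite label set $\Lambda$, a finite window $W\subseteq\mathbb Z^2$ and *rules* $\rho_1,\dots,\rho_k\subseteq\Lambda^W$. An instance of Grid$(\rho_1,\dots,\rho_k)$ is a finite set of pairs $(z,i)\in\mathbb Z^2\times[k]$, written in binary. A solution is a map $\lambda:\mathbb Z^2\to\Lambda$ with $(\lambda(z+w))_{w\in W}\in\rho_i$ for each pair. When $k=1$, an instance is just a set $Z\subseteq\mathbb Z^2$. Several instances can be combined into one by translating them far apart.

### 3.1 Grids in Skolem Arithmetic

Fix a single rule $\rho$. Enlarging $\Lambda$ if necessary, assume that $\Lambda$ is the power set of $[K]$. Let $\epsilon_1,\epsilon_2,\epsilon_3$ be the standard basis of $\mathbb Z^3$. For $z\in\mathbb Z^2$ and $\ell\in[K]$, put
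$$\langle z,\ell\rangle=\ell\cdot(z_1,z_2,1),\qquad \theta_z(a,b,c)=(a+z_1c,\;b+z_2c,\;c).$$
Thus $\theta_z\langle w,\ell\rangle=\langle z+w,\ell\rangle$. The set
$$B=\{\pm\epsilon_1,\ \pm\epsilon_2,\ (1,0,2),\ (1,0,-3)\}$$
generates $\mathbb Z^3$ as a monoid. It also has the following property.

$(*)$ If $\theta\in\mathrm{GL}_3(\mathbb Z)$ preserves the third coordinate up to sign, then $\theta B$ contains no vector $\langle z,\ell\rangle$.

Indeed, the vectors of $\theta B$ are primitive and their third coordinate is not 1, whereas $\langle z,\ell\rangle$ is primitive only for $\ell=1$.

For $x=(x_0,x_1,x_2,x_3)\in(\mathbb N^+)^4$, define
$$\delta_p(x)=\big(v_p(x_i)-v_p(x_0)\big)_{i=1,2,3},\qquad \mathrm{Sp}(x)=\{\delta_p(x):p\ge5\text{ prime}\}.$$
Let $R_\rho$ consist of those $x\in(\mathbb N^+)^4$ for which

- **(R1)** $\delta_2(x)\in\mathbb N^+\epsilon_1$ and $\delta_3(x)\in\mathbb N^+\epsilon_2$;
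- **(R2)** $B\subseteq \mathrm{Sp}(x)$;
- **(R3)** the map $W\to\Lambda$, $w\mapsto\{\ell\in[K]:\langle w,\ell\rangle\in\mathrm{Sp}(x)\}$, belongs to $\rho$.

Only finitely many vectors are tested for membership in $\mathrm{Sp}(x)$, so $R_\rho$ is definable in $(\mathbb N;\times,2,3)$.

**Proposition 1.** *Grid$(\rho)$ reduces to both CSP$(\mathbb N;\times,R_\rho)$ and CSP$(\mathbb N^+;\times,R_\rho)$.*

*Proof.* Let $Z$ be a non-empty instance, translated so that $0\in Z$. For each $z\in Z$, introduce a tuple $x^z$ of variables and the constraint $R_\rho(x^z)$. Write $a_z,b_z,c_z$ for the quotients $x^z_i/x^z_0$ with $i=1,2,3$. Add the equations
$$a_0=a_zc_z^{z_1},\qquad b_0=b_zc_z^{z_2},\qquad c_0=c_z.$$
After clearing denominators, repeated squaring expresses these with polynomially many $\times$-constraints. All variables are forced to be positive. The equations say that $\delta_p(x^0)=\theta_z\delta_p(x^z)$ for every $p$.

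Given a solution, put $\lambda(u)=\{\ell:\langle u,\ell\rangle\in\mathrm{Sp}(x^0)\}$. This solves $Z$ by (R3).

Conversely, let $\lambda$ solve $Z$. Every finitely supported family of vectors in $\mathbb Z^3$ has the form $(\delta_p(x))_p$. Choose $x^0$ with $\delta_2(x^0)=\epsilon_1$, $\delta_3(x^0)=\epsilon_2$ and
$$\mathrm{Sp}(x^0)=\{0\}\cup\bigcup_{z\in Z}\theta_zB\cup\{\langle u,\ell\rangle:u\in Z+W,\ \ell\in\lambda(u)\}.$$
Choose the other $x^z$ to satisfy the equations. Each satisfies (R1) and (R2), and by $(*)$ also (R3). ∎

For the reverse reduction, consider an arbitrary instance of CSP$(\mathbb N^+;\times,R_\rho)$. Each constraint $\gamma=R_\rho(u_0,u_1,u_2,u_3)$ gives a linear map
$$\delta_\gamma:\overline M\to\mathbb Z^3,\qquad y\mapsto(y_{u_i}-y_{u_0})_{i=1,2,3}.$$
By (R2) and (R1) respectively, a satisfiable instance meets the following conditions.

- **(A)** $\delta_\gamma(M)=\mathbb Z^3$ for every $\gamma$.
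- **(B)** There are $y^{(2)},y^{(3)}\in M$ such that $\delta_\gamma(y^{(2)})\in\mathbb N^+\epsilon_1$ and $\delta_\gamma(y^{(3)})\in\mathbb N^+\epsilon_2$ for every $\gamma$.

**Lemma 2.** *Condition (A) holds iff, for every $\gamma$, we have $\delta_\gamma(\overline M)=\mathbb Z^3$ and $\ker\delta_\gamma$ contains a full element. Both (A) and (B) can be tested in polynomial time.*

*Proof.* Assume (A). Take a full $y$, and $y'\in M$ with $\delta_\gamma(y')=-\delta_\gamma(y)$. Then $y+y'$ is full and lies in the kernel. The converse follows from (1).

Surjectivity on $\overline M$ is a question of integer linear algebra. The existence of a full element in the kernel, and condition (B), are linear programs, because rational solutions can be scaled to integer ones. ∎

From now on assume (A) and (B). We first show that constraints with different kernels do not interfere.

**Lemma 3.** *For every $\gamma$, every $\alpha\in\mathbb Z^3$ and every finite $F\subseteq\mathbb Z^3$, there is $y\in M$ such that $\delta_\gamma(y)=\alpha$, and $\delta_{\gamma'}(y)\notin F$ whenever $\ker\delta_{\gamma'}\ne\ker\delta_\gamma$.*

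*Proof.* All the kernels have the same rank and torsion-free quotients. So a kernel different from $\ker\delta_\gamma$ meets it in a lattice of smaller rank. Finitely many such lattices cannot cover $\ker\delta_\gamma$. Hence some $h\in\ker\delta_\gamma$ has $\delta_{\gamma'}(h)\ne0$ for all the $\gamma'$ in question.

Let $y^\circ\in\ker\delta_\gamma$ be full. For each such $\gamma'$, the vector $\delta_{\gamma'}(h+ny^\circ)$ vanishes for at most one $n$. By (1) we may therefore assume $h\in M$. Use (A) to choose $y'\in M$ with $\delta_\gamma(y')=\alpha$. Then $y=y'+nh$ works for all sufficiently large $n$. ∎

Constraints with the same kernel are related very rigidly.

**Lemma 4.** *If $\ker\delta_\gamma=\ker\delta_{\gamma'}$, then $\delta_{\gamma'}=\theta\delta_\gamma$ for some $\theta\in\mathrm{GL}_3(\mathbb Z)$ that fixes $\epsilon_1$ and $\epsilon_2$ and has $\theta\epsilon_3=(z_1,z_2,\pm1)$.*

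*Proof.* Both maps induce isomorphisms from the same quotient of $\overline M$ onto $\mathbb Z^3$, which gives $\theta$. By (B), $\theta\epsilon_1$ is a positive multiple of $\epsilon_1$. Being primitive, it equals $\epsilon_1$. The same holds for $\epsilon_2$. The last claim follows from $\det\theta=\pm1$. ∎

Call $\gamma$ and $\gamma'$ *aligned* if they have the same kernel and the sign in Lemma 4 is positive, so that $\theta=\theta_z$. This is an equivalence relation. In each class choose a representative $\gamma_0$, and define $z(\gamma)$ by $\delta_{\gamma_0}=\theta_{z(\gamma)}\delta_\gamma$. The positions $z(\gamma)$ of a class form an instance of Grid$(\rho)$. All these instances can be computed in polynomial time.

**Proposition 2.** *The CSP instance is satisfiable iff (A) and (B) hold and the grid instance of every class is solvable. Hence CSP$(\mathbb N^+;\times,R_\rho)$ reduces to Grid$(\rho)$, provided the latter has an unsolvable instance.*

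*Proof.* Suppose there is a solution, and let $x$ be the tuple it assigns to $\gamma_0$. Then $\lambda(u)=\{\ell:\langle u,\ell\rangle\in\mathrm{Sp}(x)\}$ solves the grid instance of the class of $\gamma_0$.

Conversely, fix a solution for each class, and write $\lambda_\gamma$ for that of the class of $\gamma$. Let $F=\{\langle w,\ell\rangle:w\in W,\ \ell\in[K]\}$. Place $y^{(2)}$ and $y^{(3)}$ at the primes 2 and 3. For every $\gamma$ and every
$$\alpha\in B\cup\{\langle w,\ell\rangle:w\in W,\ \ell\in\lambda_\gamma(z(\gamma)+w)\},$$
place a column given by Lemma 3 at a new prime $p\ge5$. The resulting assignment satisfies the $\times$-constraints, (R1) and (R2).

Every constraint sees all the labels intended for it. To obtain (R3), we check that it sees no others. Suppose the column $y$ made for $(\gamma,\alpha)$ has $\delta_{\gamma'}(y)=\langle w',\ell'\rangle\in F$. By the choice of $y$, the two constraints have the same kernel. So $\langle w',\ell'\rangle=\theta\alpha$ with $\theta$ as in Lemma 4.

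By $(*)$ we have $\alpha\notin B$, so $\alpha=\langle w,\ell\rangle$ with $\ell\in\lambda_\gamma(z(\gamma)+w)$. Comparing third coordinates shows that $\gamma,\gamma'$ are aligned and that $\ell'=\ell$. Computing $\delta_{\gamma_0}(y)$ in two ways gives $z(\gamma)+w=z(\gamma')+w'$. Thus $\ell'\in\lambda_{\gamma'}(z(\gamma')+w')$, as required. ∎

### 3.2 Grid problems capture NP

We need a simulation in which incomplete or malformed instances are no harder than the intended ones.

**Proposition 3.** *For every $L\subsetneq\{0,1\}^*$ in NP, some Grid$(\rho_1,\dots,\rho_6)$ is equivalent to $L^\wedge$.*

*Proof.* Fix a one-tape polynomial-time verifier for $L$, with certificates of polynomial length $q(|w|)\ge1$ over separate symbols $\dot0,\dot1$. Let the polynomial $r\ge1$ bound its workspace. A *block for $w$* is a word $\triangleright\,w\,y\,\square^{r(|w|)}$ with $y\in\{\dot0,\dot1\}^{q(|w|)}$.

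We use a deterministic one-tape machine that starts on a symbol $\triangleright$ and never moves to its left. It first checks that a block begins there, and stops otherwise. This check counts on an extra track, does not distinguish $\dot0$ from $\dot1$, and does not look beyond the block. The machine then makes a polynomial number of full sweeps of the block, depending only on $|w|$, and simulates one step of the verifier per sweep. Finally it returns to its starting cell and enters an *alarm* state iff the verifier rejected. The time $T(w)$ of this last step is independent of $y$. It is at least the length of the block, is polynomially bounded, and is computable in polynomial time.

Turn the machine into a cellular automaton with states $Q$ and local map $\Phi:Q^3\to Q$. Every $\triangleright$ initially carries a head. A head disappears after stopping or raising the alarm, and also if it would move right onto another $\triangleright$. Thus different heads never interact. Let $Q_0=\{\triangleright,\square,0,1,\dot0,\dot1\}$ be the initial states. By adding a flag, we arrange that $\Phi$ takes no value in $Q_0$.

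The labels are $Q\cup\{\bot\}$. The *parents* of a cell $z$ are the cells $z+(j,-1)$ for $j=-1,0,1$. The rules are as follows.

- Five *letter rules* require the label of $z$ to be $\triangleright$, to be $\square$, to be $0$, to be $1$, or to lie in $\{\dot0,\dot1\}$.
- The *step rule* applies if the parents' labels all lie in $Q_0$ or all lie in $Q\setminus Q_0$. It then requires the label of $z$ to be their image under $\Phi$, and not to be an alarm state. Otherwise it requires nothing.

Given any instance, let $A_0$ be the set of cells with a letter rule. Let $A_{t+1}$ be the set of cells with a step rule whose parents all lie in $A_t$. These sets are empty once $t$ exceeds the size of the instance. In a solution, $A_0$ has labels in $Q_0$, and each $A_t$ with $t\ge1$ has labels in $Q\setminus Q_0$. So we reject if a cell has two different letter rules, or if $A_0$ meets a later $A_t$.

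Otherwise the $A_t$ are pairwise disjoint, because $s$ steps below a cell of $A_s\cap A_t$, with $s<t$, there is a cell of $A_0\cap A_{t-s}$. Choose the certificate bits in $A_0$, propagate labels through the $A_t$ using $\Phi$, and label all other cells $\bot$. Every solution has this form on $\bigcup_tA_t$.

Conversely, such a labelling is a solution whenever it contains no alarm. Indeed, suppose that the step rule applies at $z$. If the parents have labels in $Q_0$, they lie in $A_0$. If they have labels in $Q\setminus Q_0$, they lie in a common $A_t$, since adjacent cells share a parent. In both cases $z$ was labelled using $\Phi$.

The label of $z\in A_t$ is the state, at time $t$, of the central cell of the $2t+1$ letter cells lying $t$ rows below $z$. Call $z$ a *test for $w$* if that central cell begins a block for $w$ and $t=T(w)$. This does not depend on the certificate bits. An alarm occurs exactly at the tests whose block holds an incorrect certificate.

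Different tests have different starting cells. Their blocks are therefore disjoint, since a block contains $\triangleright$ only at its start. So the instance is solvable iff every tested word lies in $L$. This reduces the grid problem to $L^\wedge$.

For the other direction, given $w$, use letter rules to write a row of length $2T(w)+1$. A block for $w$, with free certificate bits, starts at its centre, and the other cells hold $\square$. Put step rules on the triangle above this row. The instance is solvable iff $w\in L$. Lists are handled by translation. ∎

**Proposition 4.** *Every Grid$(\rho_1,\dots,\rho_k)$ is equivalent to Grid$(\rho)$ for a single rule $\rho$.*

*Proof.* Let $n=k+2$, and add to each label a bit called its mark. The rule $\rho$ at $z$ says that $z$ is marked and that, for each $i\in[k]$, if $z+(i,1)$ is marked then the old labels on $z+nW$ satisfy $\rho_i$.

To solve an instance $Z$, it is best to mark exactly $Z$. The remaining conditions split, according to $z$ modulo $n$, into $n^2$ independent instances of the old problem.

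Conversely, replace each old pair $(z,i)$ by the positions $nz$ and $nz+(i,1)$. Reduction modulo $n$ shows that no unintended pair of positions differs by a vector $(j,1)$ with $j\in[k]$. ∎

*Proof of Theorem 1.* Propositions 3 and 4 give $\rho$ with Grid$(\rho)$ equivalent to $L^\wedge$. Take $R=R_\rho$, and apply Proposition 1, Lemma 1 and Proposition 2. ∎

**Corollary 1.** *Assume P ≠ NP. There is a 4-ary $R$ definable in $(\mathbb N;\times,2,3)$ for which CSP$(\mathbb N;\times,R)$ is in NP, but neither in P nor NP-complete. Moreover, it is undecidable from a formula for $R$ whether CSP$(\mathbb N;\times,R)$ is in P.*

*Proof.* For the first claim, apply Theorem 1 to a language in NP that is neither in P nor NP-hard under Turing reductions. Such a language exists by Ladner's theorem [11].

For the second, given a Turing machine, let $L$ consist of the non-empty words $w$ such that $w\in\mathrm{SAT}$ or the machine does not halt within $|w|$ steps. If the machine halts, $L$ is NP-complete, and otherwise it is in P. The construction of $R$ from a clocked verifier is effective. ∎

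**Corollary 2.** *Every problem in NP is polynomial-time Turing equivalent to the CSP of a structure on $\mathbb N$ with two relations, both definable in $(\mathbb N;\times)$ without constants.*

*Proof.* Take $R$ from Theorem 1. For distinct primes $p,q$, define $R^{p,q}$ by the same formula with $p,q$ in place of $2,3$. Then $(\mathbb N^+;\times,R^{p,q})\cong(\mathbb N^+;\times,R)$.

The injections $x\mapsto x^3pq^2$ have disjoint images for different ordered pairs $(p,q)$. Transport $\times$ and $R^{p,q}$ along them and take the unions over all pairs. The two resulting relations are definable without constants. They form a disjoint union of copies of $(\mathbb N^+;\times,R)$ and isolated points, which has the same CSP. ∎

## 4 CSPs over unary expansions without constants

Let $U\subseteq\mathbb N$ be definable in $(\mathbb N;\times)$. The problem CSP$(\mathbb N;\times,U)$ is in NP [9], and it is trivial if $U$ is empty or contains 0 or 1. We exclude these cases.

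Conjecture 1 of [9] predicts tractability whenever the least non-zero exponents of the members of $U$ form an infinite set. This fails unless P = NP.

**Example 1.** Let $U=\{p^k:p\text{ prime},\ 3\nmid k\}$, which meets the hypothesis of the conjecture. Given a graph without isolated vertices, impose $U(x_ux_v^2)$ for each edge $uv$. A 3-colouring $c$ gives the solution $x_v=2^{c(v)}$. A solution gives the 3-colouring $\Omega(x_v)\bmod3$. So CSP$(\mathbb N;\times,U)$ is NP-complete.

To state the correct boundary, fix $m$ as in Fact 1. Subgroups of $\mathbb Z_m$ are ideals, and we multiply them as such. Let $H(x)\le\mathbb Z_m$ be generated by the exponents of $x$. Put
$$\widehat U=\Big\{\Big(\sum_{i=1}^N\Omega(x_i)\bmod m,\ \sum_{i=1}^NH(x_i)\Big):N\equiv1\ (\mathrm{mod}\ m),\ x_1,\dots,x_N\in U\Big\}.$$
Every $(t,H)\in\widehat U$ has $t\in H$.

A *scheme* $\mu$ assigns a weight in $\{0,\dots,m\}$ to each coset $C$ of a subgroup of $\mathbb Z_m$, with $\mu(C)\in\{0,m\}$ whenever $|C|>1$. For $C=c+D$ and $t\in H\le\mathbb Z_m$, put
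$$C[t,H]=ct+DH.$$
This does not depend on the choice of $c$.

Let $\mu[t,H]$ be an integer constructed as follows. For each $C$ and each $s\in C[t,H]$, it has $\mu(C)$ new prime factors whose exponents are large and congruent to $s$. It has no other prime factors. Its profile is well defined, and hence so is its membership in $U$.

Call $\mu$ *admissible* if $\mu[\Omega(x),H(x)]\in U$ for all $x\in U$. Call it *strong* if $\mu[t,H]\in U$ for all $(t,H)\in\widehat U$.

**Theorem 2.** *Let $\emptyset\ne U\subseteq\mathbb N\setminus\{0,1\}$ be fo-definable in $(\mathbb N;\times)$ without constants. If $U$ has a strong scheme, then CSP$(\mathbb N;\times,U)$ is in P. Otherwise it is NP-complete.*

Removing $m$ primes from an exponent class that has at least $2m$ of them changes neither the profile, nor $\Omega\bmod m$, nor $H$. So every pair $(\Omega(x)\bmod m,H(x))$ with $x\in U$ is attained by a member of $U$ with at most $n_0=4m^2$ prime factors. In particular $\widehat U$ is computable, and the criterion is decidable.

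For example, the set of non-squares is tractable: take $m=2$ and give weight 2 to the coset $\mathbb Z_2$.

### 4.1 Upper bounds

**Proposition 5.** *If $U$ has a strong scheme $\mu$, then CSP$(\mathbb N;\times,U)$ is in P.*

*Proof.* By Lemma 1 we may work over $\mathbb N^+$. Let $V_U$ be the set of variables constrained by $U$. Reject unless $V_U\subseteq V_+$. Let $G_0\le\mathbb Z_m^V$ be the reduction of $\overline M$. A *witness* consists of $t\in G_0$ and $G\le G_0$ such that $(t_v,G_v)\in\widehat U$ for all $v\in V_U$, where subscripts denote projections.

A solution gives a witness: take the sum of its columns and the group they generate. Conversely, suppose $(t,G)$ is a witness. By (1), each element of $G_0$ lifts to an element of $M$ that is large on $V_+$. For each coset $C=c+D$ and each $g\in ct+DG$, place a lift of $g$ at $\mu(C)$ new primes. The value of $v\in V_U$ then has the profile of $\mu[t_v,G_v]$, so it lies in $U$.

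It remains to find a witness. The set $\widehat U$ is closed under
$$(s_1,H_1),(s_2,H_2),(s_3,H_3)\mapsto(s_1-s_2+s_3,\ H_1+H_2+H_3),$$
as one sees by taking $m-1$ copies of the second family. Maintain a coset $T$ and a subgroup $G$, both initially $G_0$. For $v\in V_U$, let
$$X_v=\{(s,H)\in\widehat U:s\in T_v,\ H\subseteq G_v\},$$
and reject if it is empty. Otherwise $X_v$ is closed under the same operation. So its first components form a coset $T^*$, it has a greatest second component $H^*$, and $T^*\times\{H^*\}\subseteq X_v$. Restrict $T$ to the vectors with $v$-coordinate in $T^*$, and $G$ to those with $v$-coordinate in $H^*$.

Every witness $(t',G')$ continues to satisfy $t'\in T$ and $G'\subseteq G$. When no restriction changes anything, $G$ together with any $t\in T$ is a witness. Each change at least halves $|T|$ or $|G|$. So there are $O(|V|)$ changes, each computed by linear algebra over $\mathbb Z_m$. ∎

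### 4.2 Local endomorphisms

For $n\ge n_0$, let $U_n\subseteq\mathbb N^n$ be the set of exponent vectors of members of $U$ supported on the first $n$ primes. It is invariant under permutations and does not contain 0. We use $\Omega(a)$ and $H(a)$ for vectors too. For $e,a\in\mathbb N^n$, write $e^a=\prod_qe_q^{a_q}$.

A tuple $(f_1,\dots,f_N)$ of elements of $\mathbb N^n$ is an *$n$-polymorphism* if $\prod_if_i^{a_i}\in U$ for all $a_1,\dots,a_N\in U_n$. For $N=1$ we speak of an *$n$-endomorphism*; the first $n$ primes give an example. Only vectors $a_i$ with entries below $2m$ matter, so these conditions are expressible by finitely many constraints. They force all entries to be positive.

The *row* of $e$ at $p$ is $(v_p(e_q))_{q\in[n]}$, and its *pattern* is its image in $S^n$. Let $P(e)$ contain, for each non-zero pattern, the first $m$ primes with that pattern, or all of them if there are fewer.

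An $n$-polymorphism $(f_1,\dots,f_N)$ is a *splitting* of $e$ if all exponents in $e$ are zero or large, and
$$v_p(f_{i,q})\sim v_p(e_q)\quad\text{and}\quad\Omega(f_{i,q})\sim\Omega(e_q)\qquad(p\in P(e),\ i\in[N],\ q\in[n]).$$

**Lemma 5.** *Fix $n\ge n_0$ and $N>m$ with $N\equiv1\pmod m$. From a 3CNF formula $\phi$ one can compute in polynomial time an instance $\Psi_\phi$, with a distinguished $n$-tuple $e$ of variables and a list of tuples $(f_1,\dots,f_N)$, such that:*

1. *in every solution, $e$ is an $n$-endomorphism and all listed tuples are $n$-polymorphisms;*
2. *if $\phi$ is satisfiable, every $n$-endomorphism $e$ extends to a solution;*
3. *if $\phi$ is unsatisfiable, then in every solution some listed tuple is a splitting of $e$.*

*Proof.* Let $\kappa$ be a bound on $|S|^{(|P(e)|+1)n}$ that depends only on $m$ and $n$. Apply Fact 2 with $\varepsilon=(N\kappa)^{-2}$.

For each vertex $u$, introduce an $n$-polymorphism $(f^u_1,\dots,f^u_d)$ with coordinatewise product $e$. For each edge $uv$, require $f^v_j=\prod_{\pi_{uv}(i)=j}f_i^u$. The empty product is available as the solution of $z\times e_1=e_1$. For each $u$ and each partition of $[d]$ into $N$ parts, list the tuple of products over the parts.

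Item 1 is immediate. For item 2, take a satisfying labelling $\alpha$. Let $f^u_i$ be $e$ if $i=\alpha(u)$, and $(1,\dots,1)$ otherwise.

For item 3, fix a solution. Let $\psi(f)$ record the classes in $S$ of all $\Omega(f_q)$ and all $v_p(f_q)$ with $p\in P(e)$. This is a homomorphism into a monoid of size at most $\kappa$, and $\omega=\psi(e)$ is non-zero. Call $I\subseteq[d]$ *complete at $u$* if $\sum_{i\in I}\psi(f^u_i)=\omega$. The set $[d]$ is complete. A minimal complete set is non-empty and has fewer than $\kappa$ elements, because its partial sums are distinct.

Suppose that no vertex has $N$ disjoint complete sets. Let $Z_u$ be the union of a maximal disjoint family of minimal complete sets at $u$. Then $0<|Z_u|<N\kappa$, and $Z_u$ meets every complete set at $u$. The preimage under $\pi_{uv}$ of a complete set is complete, so $\pi_{uv}(Z_u)$ meets $Z_v$. Labelling each $u$ at random from $Z_u$ satisfies each edge with probability at least $\varepsilon$. This contradicts Fact 2.

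So some $u$ has disjoint complete sets $I_1,\dots,I_N$. Then $\omega=N\omega+\eta$, where $\eta$ is the contribution of the remaining indices. It follows that each entry of $\omega$ is zero or large, and hence so is each exponent in $e$. Thus $N\omega=\omega$ and $\omega+\eta=\omega$. Adding the remaining indices to $I_1$ gives a partition into $N$ complete sets, and its listed tuple is a splitting. ∎

Let $X\subseteq[n]$. If a row is non-zero on $X$, its *kind on $X$* is the least coset containing the residues of its entries on $X$. Define a scheme $\mu_{e,X}$ as follows.

- For $|C|=1$, the weight of $C$ is the number of rows of kind $C$, truncated at $m$.
- For $|C|>1$, the weight is $m$ if $C$ is contained in the kind of some row, and 0 otherwise.

Say that $e$ *contains* a scheme $\mu$ if, for every $C$ and every $w\in C^n$, at least $\mu(C)$ rows of $e$ have only large entries and are congruent to $w$.

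**Lemma 6.** *Let $e$ be an $n$-endomorphism whose exponents are all zero or large. Suppose that $e$ contains $\mu$ and $|X|\ge n_0$. Then $\mu\le\mu_{e,X}$ pointwise, and if equality holds then $\mu$ is admissible.*

*Proof.* The inequality follows from the definitions, since $|X|\ge m$. Assume equality. Given $x\in U$, choose $a\in U_n$ supported in $X$ with the same pair $(t,H)=(\Omega(x)\bmod m,H(x))$. As $e^a\in U$, it suffices to show that $e^a$ has the profile of $\mu[t,H]$.

A row of kind $C$ contributes to $e^a$ either the exponent zero or a large exponent with residue in $C[t,H]$. Fix a residue $s$.

Suppose $s\in C[t,H]$ for some $C$ of weight $m$. Then $s=\sum_qw_qa_q$ for some $w\in C^n$. So both integers have at least $m$ large exponents congruent to $s$.

Otherwise, only rows of kinds $\{c\}$ with $ct=s$ and $\mu(\{c\})<m$ can contribute such an exponent. There are exactly $\mu(\{c\})$ rows of each such kind. All their entries are large, because $e$ contains $\mu$. So each of them does contribute, and the counts agree. ∎

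**Lemma 7.** *For every $n'\ge n_0$ there are $n$ and $N$, as in Lemma 5, with the following property. If $(f_1,\dots,f_N)$ is a splitting of $e$, then there are $X\subseteq[n]$ with $|X|\ge n_0$ and injections $\sigma_1,\dots,\sigma_N:[n']\to[n]$ such that*
$$e'=\Big(\prod_{i=1}^Nf_{i,\sigma_i(j)}\Big)_{j\in[n']}\tag{2}$$
*contains $\mu_{e,X}$.*

*Proof.* Put $k=m^{n'+3}$. By Ramsey's theorem, for sufficiently large $n$ there is always an $X$ of size $m^{k+1}$ whose $m$-element subsets all have the same set of kinds. Let $\iota$ be the number of injections $[n']\to X$, and put $N=m\iota+1$.

Take any $\beta\in\mathbb Z_m^{[n']\times X}$ with $\sum_q\beta_{jq}=1$ for each $j$. Comparing injections that differ at one point shows that $\beta$ is an affine combination, over $\mathbb Z_m$, of the 0/1 matrices of injections. Represent all coefficients in $\{1,\dots,m\}$, and increase one by a multiple of $m$ so that they sum to $N$. Use each injection the corresponding number of times in (2).

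For every $p\in P(e)$ whose row is non-zero on $X$, each $v_p(e'_j)$ is then large, and
$$v_p(e'_j)\equiv\sum_{q\in X}\beta_{jq}v_p(e_q)\pmod m.\tag{3}$$
Rows of kind $\{c\}$ remain constant, so the requirements for singleton cosets hold for every $\beta$.

Now list the pairs $(C,w)$ in which $C$ is an inclusion-maximal kind on $X$, $|C|>1$ and $w\in C^{n'}$. Repeat each pair $m$ times, obtaining at most $k$ pairs $(C_i,w_i)$. It suffices to realise the $w_i$ at distinct primes.

Starting from $X_1=X$, choose an $m$-element set $J_i\subseteq X_i$. The kind $C_i$ occurs on some $m$-element subset of $X$, and hence on $J_i$. Choose $p_i\in P(e)$ whose row has that kind on $J_i$. By maximality it also has kind $C_i$ on $X$. Choose $X_{i+1}\subseteq X_i$, of size at least $|X_i|/m$, on which this row is constant modulo $m$. All earlier rows are constant modulo $m$ on $J_i$, so the $p_i$ are distinct.

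Start with any $\beta$ and process the indices $i$ in order. For each $j$, the value (3) at $p_i$ lies in $C_i$. We can change it to $w_i(j)$ by adding to $(\beta_{jq})_q$ a vector of sum zero supported on $J_i$. This does not change the values at earlier primes. The final $\beta$ meets all requirements. ∎

### 4.3 Lower bounds

**Proposition 6.** *If $U$ has no admissible scheme, then CSP$(\mathbb N;\times,U)$ is NP-hard.*

*Proof.* We prove the following by induction on $j$. For every $n'\ge n_0$, one can compute from $\phi$ in polynomial time an instance with a list of $n'$-tuples of variables such that:

- all listed tuples are $n'$-endomorphisms in every solution;
- if $\phi$ is satisfiable, so is the instance;
- if $\phi$ is unsatisfiable, then in every solution some listed tuple contains a scheme of total weight at least $j$.

For $j=0$, require a single tuple to be an $n'$-endomorphism.

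For the step, take $n$ and $N$ from Lemma 7, and take the instance for $j$ and $n$. Attach a copy of $\Psi_\phi$ to each listed tuple $e$. For each polymorphism listed in these copies, list all tuples (2), over all choices of injections. These are $n'$-endomorphisms, and the size grows polynomially. If $\phi$ is satisfiable, so is the new instance, by Lemma 5.

If $\phi$ is unsatisfiable, then in any solution some old tuple $e$ contains a scheme $\mu$ of weight at least $j$ and has a listed splitting. By Lemma 7, a new tuple contains some $\mu_{e,X}$. Since $\mu$ is not admissible, Lemma 6 shows that $\mu_{e,X}$ has larger weight. This completes the induction.

There are at most $m^2$ cosets, so no scheme has weight above $m^3$. For $j=m^3+1$ we obtain a reduction from 3SAT. ∎

**Proposition 7.** *If $U$ has an admissible scheme but no strong scheme, then CSP$(\mathbb N;\times,U)$ is NP-hard.*

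*Proof.* If for some $n$ and $N$ as in Lemma 5 no $n$-endomorphism has a splitting of length $N$, then $\phi\mapsto\Psi_\phi$ is a reduction from 3SAT. We therefore assume that splittings always exist, and construct a strong scheme.

Let $D(\mu)$ be the sum of the subgroups $D$ for which some coset $b+D$ has positive weight. Choose an admissible $\mu$ with $D(\mu)$ minimal.

Choose $N>m$, congruent to 1 modulo $m$, such that every pair in $\widehat U$ arises from exactly $N$ members of $U$. This is possible because repeating a member $m$ more times changes nothing. Put $k=Nn_0$. For sufficiently large $n$, take an $n$-endomorphism $e$ with a splitting $(f_1,\dots,f_N)$. By Ramsey's theorem there is $X\subseteq[n]$ of size $k+1$ such that:

- $\Omega(e_q)$ has the same residue $c$ for all $q\in X$;
- for $J\subseteq X$ with $|J|\le k$, the set of rows modulo $m$, restricted to $J$ in increasing order, depends only on $|J|$.

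For $q<q'$ in $X$, let $H_0=H(e_q)$, and let $E$ be generated by the residues of $v_p(e_q)-v_p(e_{q'})$ over all $p$. Neither group depends on $q$ or $q'$. We claim that every $a$ supported on at most $k$ points of $X$ satisfies
$$H(e^a)=E\,H(a)+\Omega(a)H_0.\tag{4}$$

Fix $q_0\in X$. The inclusion $\subseteq$ follows from the identity
$$v_p(e^a)=\Omega(a)v_p(e_{q_0})+\sum_qa_q\big(v_p(e_q)-v_p(e_{q_0})\big).$$
For the other inclusion, suppose $r\in\mathbb Z_m$ annihilates $H(e^a)$. By the choice of $X$, this remains true after any order-preserving relocation of the support of $a$ within $X$. For each non-zero entry $a_q$, there are two relocations that differ only in the position of that entry. Subtraction gives $ra_qE=0$. The identity then gives $r\Omega(a)H_0=0$. Subgroups of $\mathbb Z_m$ are determined by their annihilators, so (4) follows.

Define a scheme $\mu'$ as follows. For each $b$, add $\mu(\{b\})$ to the weight of $\{bc\}$. For each $b+D$ of weight $m$ with $D\neq0$, give weight $m$ to all cosets $bc+h+DE$ with $h\in DH_0$. Truncate the weights at $m$. Then, for $t\in H$,
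$$\mu'[t,H]\text{ has the same profile as }\mu[ct,\ EH+tH_0].\tag{5}$$

If $a\in U_n$ is supported on at most $n_0$ points of $X$, then $e^a\in U$ and $\Omega(e^a)\equiv c\,\Omega(a)$. Hence (4), (5) and the admissibility of $\mu$ show that $\mu'$ is admissible. Since $D(\mu')=D(\mu)E$, minimality gives $D(\mu)E=D(\mu)$. Every subgroup $D\le D(\mu)$ is a multiple of $D(\mu)$, so it too satisfies $DE=D$.

Now let $(t,H)\in\widehat U$. Choose $a_1,\dots,a_N\in U_n$ realising this pair, with disjoint supports of size at most $n_0$ in $X$. Put $a=\sum_ia_i$ and $y=\prod_if_i^{a_i}\in U$. Then $\Omega(y)\equiv ct$ and $H(y)\subseteq H$.

For $p\in P(e)$ we have $v_p(y)\equiv v_p(e^a)$, and $P(e)$ represents every non-zero pattern. So by (4),
$$EH\subseteq EH+tH_0\subseteq H(y)\subseteq H.$$
Multiplication by any $D\le D(\mu)$ makes all four groups equal. By (5), $\mu'[t,H]$ therefore has the profile of $\mu[\Omega(y),H(y)]$, which lies in $U$. Thus $\mu'$ is strong, a contradiction. ∎

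Theorem 2 follows from Propositions 5, 6 and 7.

## 5 Final remarks

The first stage of the programme of [9] has a dichotomy. Unless P = NP, the third has none, and neither does the second once constants may be used in definitions.

The remaining question is whether fo-expansions of $(\mathbb N;\times)$ *without* constants have a dichotomy. Our construction needs the primes 2 and 3 only for Lemma 4. Without (R1), two constraints with the same kernel can differ by an arbitrary element of $\mathrm{GL}_3(\mathbb Z)$, and the grid is lost. Corollary 2 does not answer the question, because its language does not contain $\times$.

It would also be interesting to know whether arity 4 in Theorem 1 is optimal. With three variables the same method produces subgroups of $\mathrm{GL}_2(\mathbb Z)$, which contains no copy of $\mathbb Z^2$.
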